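\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=17cm,vscale=0.8]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cas}{\operatorname{Cas}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The Index Field of a Cauchy Random Matrix:\\ Conformal Invariance and\\ Non-Commuting Fisher--Hartwig Singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A complex Hermitian ($\beta=2$) Cauchy matrix acting on $\C^2\otimes\C^N$ has one $N\times N$ compression for each point $x$ of the Riemann sphere, and each compression is again a Cauchy matrix. We compute for large $N$ the joint generating function of their indices $N_+(x)$, at finitely many distinct points and arbitrary complex arguments. After its mean over the sphere is removed, the index converges to the Gaussian free field. The even correlation functions of the sign of the determinant depend only on the random real algebraic curve across which the index jumps. After rescaling, they converge to explicit conformally covariant limits. These results follow from a Fisher--Hartwig theorem for Haar unitary matrices in which the positions of the singularities are themselves unitary matrices and need not commute. It holds for positions separated in normalized trace, for arbitrary complex jumps, and for root exponents with non-negative real part. It includes the case where several Fisher--Hartwig representations have the same size.
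\end{abstract}

\section{Introduction}

The number $N_+$ of positive eigenvalues of a Hermitian matrix, called its \emph{index}, is the basic invariant of the associated quadratic form. For a random matrix it models the number of stable directions at a stationary point of a disordered landscape. In the Gaussian ensembles its variance grows as $\ln N/(\beta\pi^2)$, where $\beta$ is the Dyson index \cite{CGG,MNSV}. Marino, Majumdar, Schehr and Vivo \cite{MMSV} studied the Cauchy ensemble, which for $\beta=2$ is the law
\begin{equation}\label{cauchy}
P(H)\propto \det(1+H^2)^{-N}
\end{equation}
on $N\times N$ Hermitian matrices. They found a logarithmic singularity in the rate function of $N_+$, and a variance twice as large as the Gaussian one.

A logarithmic variance is what one expects at a single point of a two-dimensional free field. It is therefore natural to let the matrix depend on two parameters, and to ask whether its index is such a field. The index is then an integer-valued height function, whose level lines form the real algebraic curve on which the determinant vanishes. Index functions of families of matrices also control the topology of intersections of quadrics \cite{LL}. Conformal invariance has long been conjectured for nodal lines of Gaussian random functions \cite{BS,BG}, but we know of no random real algebraic curve for which a conformally covariant limit has been established.

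The Cauchy ensemble carries a canonical family of this kind. Let $H$ be a Cauchy matrix of size $2N$, with $\beta=2$, acting on $\C^2\otimes\C^N$. For $x\in S^2$, let $E_x$ be the $+1$ eigenspace of
\[
J_x=\begin{pmatrix}x^{3}&x^{1}-\ii x^{2}\\ x^{1}+\ii x^{2}&-x^{3}\end{pmatrix}\otimes 1_N .
\]
Let $H_x$ be the compression of $H$ to $E_x$, and let $N_+(x)$ be its index. Each $H_x$ has exactly the law \eqref{cauchy} \cite{Hua,BO}. With the natural identification of $E_x$ with $\C^N$, the matrix $H_x$ is an affine function of $x$. Thus $\det H_x$ is a real polynomial of degree $N$, and its zero set is a random algebraic curve on the sphere.

The purpose of this paper is to compute the correlations of the field $N_+(x)$. Let $G$ be the Barnes function, and put $K_N(\sigma)=(2N)^{-\sigma^2}G(1+\sigma)G(1-\sigma)$.

\begin{theorem}\label{thm:index}
Let $\beta=2$ and $N\to\infty$.

\emph{(i)} Let $s$ range over a compact subset of $\C^p$. There is $\delta>0$ such that, uniformly in $s$ and in points $x_1,\dots,x_p\in S^2$ with $1-x_i\cdot x_j\ge N^{-\delta}$ for $i\ne j$,
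\begin{multline}\label{genfun}
\E\prod_{j=1}^p e^{2\pi\ii s_j(N_+(x_j)-N/2)}
=\sum_{\sigma}(-1)^{N\sum_j(\sigma_j-s_j)}K_N\Big(\sum_j\sigma_j\Big)\prod_jK_N(\sigma_j)\\
\times\prod_{i<j}(1-x_i\cdot x_j)^{2\sigma_i\sigma_j}+O(N^{-Q-\delta}).
\end{multline}
Here $Q$ is the minimum of $\Re[\sum_j\sigma_j^2+(\sum_j\sigma_j)^2]$ over $\sigma\in s+\Z^p$. The sum runs over those $\sigma\in s+\Z^p$ for which this quantity is at most $Q+1$.

\emph{(ii)} The field $N_+(x)$, minus its mean over the sphere, converges in law in every Sobolev space of negative order. The limit is the mean-zero Gaussian free field whose covariance, on test functions of zero mean, is $-\pi^{-2}\ln|x-y|$.

\emph{(iii)} For even $p$ and distinct points $x_1,\dots,x_p$,
\begin{equation}\label{signs}
N^{p/4}\,\E\prod_{j=1}^p\operatorname{sgn}\det H_{x_j}\ \longrightarrow\
\big[G(\tfrac12)G(\tfrac32)\big]^p\sum_{\substack{\epsilon\in\{\pm1\}^p\\ \sum_j\epsilon_j=0}}\ \prod_{i<j}|x_i-x_j|^{\epsilon_i\epsilon_j}.
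\end{equation}
\end{theorem}

The product of signs in \eqref{signs} is a function of the curve alone. For $p=2$ it is the parity of the number of ovals that separate the two points. Under a M\"obius map $g$ of the sphere, the limit is multiplied by $\prod_j|g'(x_j)|^{-1/2}$, so the sign has the correlations of a conformal field of dimension $1/2$. They are those of the cosine of a free field, as in \cite{JSW}. Part (iii) does not follow from a central limit theorem: a random variable of modulus one has to be averaged with an error much smaller than $N^{-p/4}$.

Theorem \ref{thm:index} is a case of a general result on the unitary group. For $W\in U(n)$ put
\[
f_{a,b}(W)=\det(1-W)^a\det(1-W^*)^b ,
\]
where $\ln\det(1-W)=\tr\ln(1-W)$ with the principal branch. The sum $a+b$ is the exponent of a root singularity at the eigenvalue $1$, and $a-b$ measures a jump. Let $U$ be Haar distributed on $U(n)$, let $D_1,\dots,D_p\in U(n)$ be deterministic, and set
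\[
\rho_{ij}=n^{-1}\tr(D_iD_j^*).
\]
A \emph{representation} is a vector $k\in\Z^p$ with $\sum_jk_j=0$. Given $k$, we write $a_j'=a_j+k_j$, $b_j'=b_j-k_j$ and $\Omega(k)=\Re\sum_ja_j'b_j'$. Let $\Omega$ be the maximum of $\Omega(k)$ over representations.

\begin{theorem}\label{thm:FH}
Fix $p$, and let the pairs $(a_j,b_j)$ range over a compact subset of $\{(a,b)\in\C^2:\Re(a+b)\ge0\}$. There is $\delta>0$ such that, uniformly in these pairs and in all $D_1,\dots,D_p$ with $|1-\rho_{ij}|\ge n^{-\delta}$ for $i\neq j$,
\begin{multline}\label{FH}
\E\prod_{j=1}^pf_{a_j,b_j}(UD_j)=\sum_{k:\ \Omega(k)\ge\Omega-1}\ \prod_{j=1}^p(\det D_j)^{-k_j}\,n^{a_j'b_j'}\,\frac{G(1+a_j')G(1+b_j')}{G(1+a_j+b_j)}\\
\times\prod_{i\ne j}(1-\rho_{ij})^{-a_i'b_j'}+O(n^{\Omega-\delta}),
\end{multline}
where the sum is over representations.
\end{theorem}

When the $D_j$ are scalars, the left side is a Toeplitz determinant and \eqref{FH} is the formula of Fisher and Hartwig \cite{FH}. It was proved in increasing generality by several authors, from Widom \cite{Widom} to Ehrhardt \cite{Ehrhardt}. The sum over representations was conjectured by Basor and Tracy \cite{BT}, and proved by Deift, Its and Krasovsky \cite{DIK} through a Riemann--Hilbert problem. Their theorem also allows a smooth factor and negative root exponents, which ours does not. Scalar singularities in the circular $\beta$-ensembles are treated in \cite{CMNN}. For general $D_j$, the average in \eqref{FH} depends on the eigenvectors of $U$, and is no longer a Coulomb gas integral.

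The closest results in two dimensions are the multi-time Fisher--Hartwig asymptotics of Bourgade and Falconet \cite{BF} and of Keles \cite{Keles}. They concern matrix diffusions, whose eigenvalues form a determinantal process. Free fields also arise from submatrices of Wigner matrices \cite{Borodin}. For the matrices $UD_j$, Gaussian fluctuations of polynomial statistics follow from second order freeness \cite{MSS}, and exact formulas exist for certain integer moments \cite{FK}.

Our proof multiplies the $D_j$ by independent unitary Brownian motions, run for a short time $t$. This smooths each factor separately, and extracts its power of $n$ in the sense of $L^q$ norms. The cancellations are then accounted for before the factors are multiplied together. The main step is to show that the average is so regular in $t$ that it can be extrapolated back to $t=0$, with an error smaller than any power of $n$. Two ideas have precedents elsewhere. Small overlaps of eigenvectors were used to decouple spectra in \cite{CES}, and a heat flow was undone to high order in \cite{EPRSY}.

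The paper is organized as follows. In section \ref{sec:unitary} we express the index through a unitary matrix and deduce Theorem \ref{thm:index} from Theorem \ref{thm:FH}. In section \ref{sec:dec} we prove the regularity in $t$. Section \ref{sec:one} computes a single smoothed factor, and section \ref{sec:asym} completes the proof of Theorem \ref{thm:FH}. We conclude in section \ref{sec:concl}. Some deterministic estimates are collected in Appendix \ref{app}.

\section{Unitary formulation of the index problem}\label{sec:unitary}

\underline{\textit{Conventions.}} A quantity is \emph{negligible} if it is $O(n^{-M})$ for every $M$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Constants implicit in $\lesssim$ and $O(\cdot)$ may depend on all fixed parameters. An exponent $C$ may depend on $p$, on the compact set of exponents and on the order of the moments involved. It never depends on the small parameters $\delta,\kappa$, or on the number $m$ of derivatives. The norm $\|\cdot\|_q$ is that of $L^q$ for Haar measure. The eigenvalues of $W\in U(n)$ are $e^{\ii\theta_u}$ with $\theta_u\in(-\pi,\pi]$, and $v_u$ are orthonormal eigenvectors. For a function $g$ of the angle, $g(W)=\sum_ug(\theta_u)v_uv_u^*$.

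\medskip\noindent
\underline{\textit{One Haar matrix.}} For $\Re(a+b)>-1$, the Morris integral \cite{Forrester} gives
\begin{equation}\label{morris}
Z_n(a,b):=\E f_{a,b}(W)=\prod_{l=1}^n\frac{\Gamma(l)\Gamma(l+a+b)}{\Gamma(l+a)\Gamma(l+b)}
=n^{ab}\Big[\frac{G(1+a)G(1+b)}{G(1+a+b)}+O(n^{-1})\Big].
\end{equation}
For a partition $\mu$, let $s_\mu[x]=\prod_{\square\in\mu}(x+c(\square))/h(\square)$, where $c$ is the content and $h$ the hook length. This is the Schur function with all power sums equal to $x$. The Cauchy identity reads
\begin{equation}\label{schur}
\det(1-zW)^a=\sum_\mu z^{|\mu|}s_\mu[-a]\,s_\mu(W),\qquad \sum_\mu z^{|\mu|}s_\mu[x]s_\mu[y]=(1-z)^{-xy}.
\end{equation}
Put $f^{(z)}_{a,b}(W)=\det(1-zW)^a\det(1-zW^*)^b$. For $\Re(a+b)\ge0$ and fixed $q$,
\begin{equation}\label{moments}
\|f^{(r)}_{a,b}\|_q\lesssim n^C\quad(0\le r\le1),\qquad \|f^{(z)}_{a,b}\|_q\lesssim(1-|z|)^{-C}\quad(|z|<1).
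\end{equation}
Indeed $|f^{(r)}_{a,b}|^q=|\det(1-rW)^c|^2$ with $c=q(a+\bar b)/2$. By \eqref{schur} and orthogonality of characters, its mean increases with $r$, and is at most $\min\{Z_n(c,\bar c),(1-r^2)^{-|c|^2}\}$. For complex $z$, use the Cauchy--Schwarz inequality.

The number of eigenvalues in an arc, minus its mean, is a difference of two values of $\pi^{-1}\Im\ln\det(1-e^{\ii\theta}W)$. These have exponential moments of polynomial size by \eqref{morris}. A union bound over a grid of arcs shows that w.o.p., for all periodic $g$ of total variation $\mathrm{TV}(g)<\infty$,
\begin{equation}\label{rigid}
\Big|\tr g(W)-\frac n{2\pi}\int g\Big|\lesssim \mathrm{TV}(g)\ln^2n .
\end{equation}

\medskip\noindent
\underline{\textit{Proof of Theorem \ref{thm:index} from Theorem \ref{thm:FH}.}} Let $n=2N$. The Cayley transform $U=(1-\ii H)(1+\ii H)^{-1}$ is Haar distributed \cite{Hua}. If $P$ is the projection on $E_x$, then
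\[
1-UJ_x=(1+U)(\ii HP+1-P),\qquad\text{so}\qquad \det(1-UJ_x)=\det(1+U)\det(\ii H_x).
\]
To fix the branches, replace $\ii H$ by $y+\ii H$ with $y>0$. Then $U$ is a strict contraction, the three principal logarithms are continuous, and they all vanish at $H=0$, $y=1$. Letting $y\to0$, we get almost surely
\begin{equation}\label{indexformula}
N_+(x)-\frac N2=X(x)-X_0,\qquad X(x)=\frac1\pi\Im\ln\det(1-UJ_x),\quad X_0=\frac1\pi\Im\ln\det(1+U).
\end{equation}
Apply Theorem \ref{thm:FH} to $D_j=J_{x_j}$ with $a_j=-b_j=s_j$, together with $D_0=-1$ and $a_0=-b_0=-\sum_js_j$. Here $\rho_{ij}=x_i\cdot x_j$, $\rho_{0j}=0$, $\det D_j=(-1)^N$ and $\det D_0=1$. This gives (i).

For (iii), take $s_j=\pm\frac12$ with $\sum_js_j=0$. The left side of \eqref{genfun} is then the correlation of the signs. We have $Q=p/4$, attained exactly at $\sigma=\epsilon/2$ with $\sum_j\epsilon_j=0$. Now use $1-x\cdot y=|x-y|^2/2$ and $\sum_{i<j}\epsilon_i\epsilon_j=-p/2$.

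For (ii), it suffices to treat $X$. Apply Theorem \ref{thm:FH} without $D_0$, on the polydisc $|s_j|\le1/\ln n$, where only $k=0$ contributes. Cauchy's formula shows that, for separated points, $\E\prod_jX(x_j)$ is the Wick sum for the covariance
\[
-\frac1{2\pi^2}\ln(1-x\cdot y)=-\frac1{\pi^2}\ln|x-y|+\text{const},
\]
up to $O(n^{-\delta}\ln^pn)$. The configurations which are not separated have measure $O(n^{-\delta})$, and $\|X(x)\|_p\lesssim\sqrt{\ln n}$ by \eqref{morris}. So the integrals of $X$ against bounded test functions have Gaussian limiting moments. The same two estimates give $|\E X(x)X(y)|\lesssim1+|\ln|x-y||$ for all $x\ne y$. For $0<\varepsilon<1$, the kernel of $(1-\Delta_{S^2})^{-\varepsilon}$ is $O(|x-y|^{2\varepsilon-2})$. Hence $\E\|X\|^2_{H^{-\varepsilon}}$ is bounded for each such $\varepsilon$, which gives tightness. \qed

\medskip
Formula \eqref{indexformula} separates the two halves of the variance found in \cite{MMSV}. The free field $X(x)$ has variance $\ln N/(2\pi^2)$ to leading order, which is the Gaussian value. The other half comes from $X_0=-\pi^{-1}\tr\arctan H$, which is the same at every point of the sphere. For $p=1$, formula \eqref{genfun} gives the classical $\mathrm{Var}(N_+)=\pi^{-2}(\ln 2N+1+\gamma)+o(1)$, where $\gamma$ is Euler's constant. At $N=10$ this is $0.4633$, against the exact value $0.4632$ in \cite{MMSV}.

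\section{Decoupling of the singularities}\label{sec:dec}

We turn to Theorem \ref{thm:FH}. The case $p=1$ is \eqref{morris}, so let $p\ge2$. Write $W_j=UD_j$ and $f_j=f_{a_j,b_j}$, and fix $0<\delta\le1/20$. Each $W_j$ is Haar distributed. We call an angle \emph{small} if $|\theta|\le n^{-\delta}/10$.

\subsection{Overlaps of eigenvectors}

Define a probability law $\mathbb Q$ as follows. The angle $\theta$ is uniform, $v$ is a uniform unit vector, $W'$ is Haar distributed on $v^\perp$, and $W=e^{\ii\theta}vv^*\oplus W'$. Weyl's integration formula says that
\begin{equation}\label{palm}
\E\sum_u\Phi(\theta_u,v_u,W)=\E_{\mathbb Q}\big[|\det(e^{\ii\theta}-W')|^2\,\Phi(\theta,v,W)\big]
\end{equation}
whenever $\Phi$ does not depend on the phase of $v$.

\begin{lemma}\label{lem:overlap}
Suppose that $|1-\rho_{ij}|\ge n^{-\delta}/2$. Then w.o.p.\ all unit eigenvectors $v$ of $W_i$ and $v'$ of $W_j$ with small eigenangles satisfy $|\langle v,v'\rangle|^2\le n^{-1+5\delta}$.
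\end{lemma}

\begin{proof}
The weight in \eqref{palm} has a second moment of polynomial size. It is therefore enough to prove the bound when $W_i$ has law $\mathbb Q$, for the distinguished vector $v$, uniformly in small $\theta$.

Let $D=D_i^*D_j$. Given $v$ and $\theta$, the matrix $W_j=W_iD$ is uniform among the unitaries that map $D^*v$ to $e^{\ii\theta}v$. Choose a unit vector $e\perp v$ with $D^*v\in\mathrm{span}(v,e)$. We can write $W_j=VS$, where $S$ is a fixed unitary which is the identity on $\{v,e\}^\perp$ and maps $D^*v$ to $e^{\ii\theta}v$, while $V$ fixes $v$ and is Haar distributed on $v^\perp$. For $|z|<1$, the Schur complement formula gives
\begin{equation}\label{schurc}
\frac1{\langle v,(1-zW_j)^{-1}v\rangle}=1-zS_{vv}-\frac{zS_{ve}S_{ev}\,\zeta}{1-(S_{ee}-1)\zeta},\qquad \zeta=\langle e,zV(1-zV)^{-1}e\rangle .
\end{equation}
Here $S_{vv}=e^{\ii\theta}\langle v,Dv\rangle=e^{\ii\theta}\rho_{ji}+O(n^{-1/3})$ w.o.p.

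Take $1-|z|=n^{-1+3\delta}$ and $\arg z$ small. By \eqref{rigid}, the matrix $B=zV(1-zV)^{-1}$ on $v^\perp$ satisfies w.o.p.\ $|\tr B|\lesssim n^{1-3\delta}\ln^2n$ and $\|B\|_{\rm HS}^2\lesssim n^{2-3\delta}$. The law of $V$ is invariant under conjugation, so we may treat $e$ as a uniform vector. The Hanson--Wright inequality then gives w.o.p.
\[
|\zeta|\lesssim n^{-1}\big(|\tr B|+\|B\|_{\rm HS}\ln^2n\big)=o(n^{-\delta}).
\]
Thus \eqref{schurc} has modulus at least $n^{-\delta}/5$, simultaneously for $\arg z$ in a grid of mesh $1/n$. The real part of $(1-ze^{\ii\theta'})^{-1}$ is always positive, and it is $\gtrsim n^{1-3\delta}$ if $|\theta'+\arg z|\le1/n$. Hence $|\langle v,v'\rangle|^2\lesssim n^{-1+4\delta}$.
\end{proof}

For $0<\eta\le\eta_0:=n^{-1-\delta}$, put $w(\theta)=1/(|\theta|+\eta)$. If $\eta$ is at least a fixed power of $1/n$, then \eqref{rigid} gives $\tr w(W_j)\lesssim\eta^{-1}\ln^2n$ w.o.p. Also $w\le10n^\delta$ at angles which are not small. Under the hypothesis of Lemma \ref{lem:overlap} we therefore have, w.o.p.,
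\begin{align}
\langle v,w(W_j)v\rangle&\le n^{-1/2}\eta^{-1}&&\text{for unit eigenvectors $v$ of $W_i$ with small angle},\label{ov1}\\
\tr\big[w(W_i)w(W_j)\big]&\le n^{1+8\delta}&&\text{if }\eta=\eta_0 .\label{ov2}
\end{align}

\subsection{Smoothing below the level spacing}

We have $f_{a,b}(W)=\det\varphi(W)$, with $\varphi(\theta)=(1-e^{\ii\theta})^a(1-e^{-\ii\theta})^b$. Fix a smooth function $\vartheta$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $\varphi_\eta$ have Fourier coefficients $\vartheta(\eta l)\hat\varphi_l$, and put $f_\eta(W)=\det\varphi_\eta(W)$. The functions obtained from $f_j$ are denoted by $f_{j,\eta}$.

For a Hermitian matrix $Y$, let $\partial_Yg(W)=\frac{d}{ds}g(e^{\ii sY}W)|_{s=0}$. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:der}
Let $0<\eta\le\eta_0$.

\emph{(a)} For each $m$ we can write $\eta\,\partial_\eta\varphi_\eta=\eta^m\partial_\theta^m\psi$, where $|\psi(\theta)|\lesssim(1+|\theta|/\eta)^{-M}$ for every $M$.

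\emph{(b)} There is a function $f^*\ge|f_\eta|$, with $\|f^*\|_q\lesssim n^C$ for each $q$, such that for all $m$
\begin{equation}\label{der}
\partial_{Y_1}\cdots\partial_{Y_m}f_\eta(W)=\sum_{\pi\in S_m}\sum_{u_1,\dots,u_m}c_\pi(u)\prod_{l=1}^m\langle v_{u_l},Y_l\,v_{u_{\pi(l)}}\rangle,\qquad |c_\pi(u)|\lesssim f^*(W)\prod_{l=1}^mw(\theta_{u_l}).
\end{equation}
The coefficients $c_\pi(u)$ do not depend on the $Y_l$.
\end{lemma}

\begin{proposition}\label{prop:micro}
If $|1-\rho_{ij}|\ge n^{-\delta}$ for $i\ne j$, then $\E\prod_jf_j(W_j)-\E\prod_jf_{j,\eta_0}(W_j)$ is negligible.
\end{proposition}

\begin{proof}
Let $I(\eta)=\E\prod_jf_{j,\eta}(W_j)$, and let $I(0)$ be the unsmoothed average. Take first $\eta=n^{-M}$ with $M$ large. Outside an event of probability $O(n\sqrt\eta)$, no $W_j$ has an eigenangle in $[-\sqrt\eta,\sqrt\eta]$, and then $f_{j,\eta}/f_j=1+O(n\sqrt\eta)$ by \eqref{conv}. The moment bounds give $|I(\eta)-I(0)|\lesssim n^{C-M/4}$. It remains to show that $\eta I'(\eta)$ is negligible, uniformly for $n^{-M}\le\eta\le\eta_0$.

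Consider the term in which the derivative falls on the first factor. By \eqref{palm} and Lemma \ref{lem:der}(a), it equals
\[
\eta^m\,\E_{\mathbb Q}\big[\psi^{(m)}(\theta)\,|\det(e^{\ii\theta}-W')|^2\,f_{1,\eta}(W')\,R\big],\qquad R=\prod_{j\ge2}f_{j,\eta}(WD_1^*D_j).
\]
Integrate by parts $m$ times in $\theta$, with $v$ and $W'$ fixed. The squared determinant is a trigonometric polynomial of degree $n-1$. By Bernstein's inequality in $L^4$, each derivative that falls on it costs at most a factor $n$. By H\"older's inequality, our term is
\begin{equation}\label{ibp}
\lesssim n^C\sum_{l=0}^m\eta^mn^{m-l}\,\|\psi\,\partial_\theta^lR\|_{L^2(\mathbb Q)} .
\end{equation}
On each factor of $R$, the derivative $\partial_\theta$ acts as $\partial_Y$ with $Y=vv^*$. So \eqref{der} gives
\[
|\partial_\theta^lR|\lesssim\prod_{j\ge2}f_j^*(W_j)\,\Big(\sum_{j\ge2}\langle v,w(W_j)v\rangle\Big)^l .
\]
To estimate this we return to Haar measure. Since $\E_{\mathbb Q}|\det(e^{\ii\theta}-W')|^{-1/2}\lesssim n^C$ by \eqref{morris}, H\"older's inequality and \eqref{palm} give
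\[
\E_{\mathbb Q}\Phi\lesssim n^C\Big(\E\sum_u\Phi(\theta_u,v_u,W)^5\Big)^{1/5}\qquad(\Phi\ge0).
\]
If $\theta_u$ is small, \eqref{ov1} applies w.o.p. If it is not small, $\psi(\theta_u)$ is negligible. In all cases $w\le1/\eta$. Hence $\|\psi\,\partial^l_\theta R\|_{L^2(\mathbb Q)}\lesssim n^C(n^{-1/2}/\eta)^l$. The bound \eqref{ibp} is therefore $\lesssim n^C(n\eta+n^{-1/2})^m\lesssim n^{C-\delta m}$, and $m$ is arbitrary.
\end{proof}

\subsection{Regularity under the heat flow}

Let $(Y_\alpha)$ be an orthonormal basis of the Hermitian matrices for the trace form. It satisfies
\begin{equation}\label{swap}
\sum_\alpha\langle v_1,Y_\alpha v_2\rangle\langle v_3,Y_\alpha v_4\rangle=\langle v_1,v_4\rangle\langle v_3,v_2\rangle .
\end{equation}
Let $\Delta=\sum_\alpha\partial_{Y_\alpha}^2$ and $P_t=e^{t\Delta/n}$. Then $P_tg(W)=\E g(WB(t))$, where $B$ is a unitary Brownian motion. Define
\[
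\Psi(t)=\E\prod_j(P_tf_{j,\eta_0})(W_j).
\]

\begin{proposition}\label{prop:heat}
If $|1-\rho_{ij}|\ge n^{-\delta}$ for $i\ne j$, then $|\Psi^{(m)}(t)|\lesssim n^{C+8\delta m}$ for every $m$ and $0\le t\le n^{-3\delta}$.
\end{proposition}

\begin{proof}
For a smooth function $g$ on $U(n)^p$, put $\mathcal E(g)=\E g(UD_1,\dots,UD_p)$. Let superscripts indicate the variable on which an operator acts, and set
\[
\mathcal L=\sum_j\Delta^{(j)},\qquad \mathcal M=\sum_{i\ne j}\sum_\alpha\partial^{(i)}_{Y_\alpha}\partial^{(j)}_{Y_\alpha}.
\]
Invariance of Haar measure gives $\mathcal E(\sum_j\partial_Y^{(j)}g)=0$, and hence $\mathcal E(\mathcal Lg)=-\mathcal E(\mathcal Mg)$. The operators $\mathcal L$ and $\mathcal M$ commute, so $\mathcal E(\mathcal L^mg)=(-1)^m\mathcal E(\mathcal M^mg)$. Taking now $g=\bigotimes_jf_{j,\eta_0}$, we obtain
\begin{equation}\label{price}
\Psi^{(m)}(t)=(-n)^{-m}\,\E\,(\mathcal M^mg)\big(UD_1B_1(t),\dots,UD_pB_p(t)\big),
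\end{equation}
with independent Brownian motions $B_j$. In this formula, only derivatives in different variables are contracted with each other.

We bound $\mathcal M^mg$ at an arbitrary point $(W_1,\dots,W_p)$. Each term of $\mathcal M^m$ has $2m$ derivatives, which we label by $l$. Derivative $l$ acts on a variable $j(l)$, and it is contracted with a derivative $\iota(l)$ acting on another variable. Insert \eqref{der} for each variable. This attaches to each $l$ an eigenvector $v(l)$ of $W_{j(l)}$, with angle $\theta(l)$, and produces a permutation $\pi$ which preserves $j(\cdot)$. After using \eqref{swap}, the term is bounded by a constant times
\[
\prod_jf_j^*(W_j)\ \sum_\pi\ \sum_{v(1),\dots,v(2m)}\ \prod_{l=1}^{2m}w(\theta(l))\,\big|\langle v(l),v(\pi\iota(l))\rangle\big| .
\]
The inner sum factorizes over the cycles of $\pi\iota$. Since $j(\pi\iota(l))\ne j(l)$, each cycle has length at least $2$. It contributes the trace of a product of matrices with entries $w(\theta)^{1/2}|\langle v,v'\rangle|w(\theta')^{1/2}$, where $v$ and $v'$ run over the eigenvectors of two different matrices $W_i$ and $W_j$. The squared Hilbert--Schmidt norm of such a matrix is $\tr[w(W_i)w(W_j)]$. The trace of a product of at least two matrices is at most the product of their Hilbert--Schmidt norms. Therefore
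\begin{equation}\label{cycle}
|\mathcal M^mg|\lesssim\prod_jf_j^*(W_j)\,\Big(\max_{i\ne j}\tr\big[w(W_i)w(W_j)\big]\Big)^m .
\end{equation}

The martingale $e^t\tr B(t)$ has quadratic variation $O(t)$, so $\|B(t)-1\|^2_{\rm HS}\le2nt+O(\ln n)$ w.o.p. For $t\le n^{-3\delta}$, the matrices $D_jB_j(t)$ thus satisfy the hypothesis of Lemma \ref{lem:overlap} w.o.p. Condition on the $B_j$, and insert \eqref{ov2} and \eqref{cycle} into \eqref{price}. The exceptional events contribute negligibly, because the traces in \eqref{cycle} never exceed $n\eta_0^{-2}$.
\end{proof}

\section{Computation of the smoothed singular factor}\label{sec:one}

This section concerns one Haar matrix. We say that $g$ has \emph{charge} $l$ if $g(e^{\ii\theta}W)=e^{\ii l\theta}g(W)$. Put
\[
r=e^{-t},\qquad g_{a,b,t}=(1-r^2)^{ab}f^{(r)}_{a,b}.
\]

\begin{proposition}\label{prop:one}
Let $(a,b)$ range over a compact set with $\Re(a+b)\ge0$, and fix $q\ge2$ and $M$. For every sufficiently large $k_0$ there is $C$ with the following property. If $\kappa>0$ is sufficiently small and $t$ is a fixed positive multiple of $n^{-\kappa}$, then
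\begin{equation}\label{modes}
\Big\|P_tf_{a,b}-\sum_{|k|\le k_0}e^{-tk^2}\det(-W)^{-k}F_k\Big\|_q\lesssim n^{-M}.
\end{equation}
Here $F_k$ contains only charges in $[-2\sqrt n,2\sqrt n]$, and
\begin{equation}\label{mode}
\big\|F_k-Z_n(a+k,b-k)\,g_{a+k,b-k,t}\big\|_q\lesssim n^{\Re[(a+k)(b-k)]-1/q+C\kappa}.
\end{equation}
The bound \eqref{modes} also holds with $f_{\eta_0}$ in place of $f_{a,b}$.
\end{proposition}

We prove these estimates in $L^2$ by expanding in characters. To pass to $L^q$, we use the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{interp}
\|g\|_q\le\|g\|_2^{1/q}\,\|g\|_{2q}^{1-1/q}.
\end{equation}
For \eqref{mode} this requires a bound on $\|F_k\|_{2q}$ of the correct size, which may be a large negative power of $n$. It will come from the M\"obius covariance of the Cauchy law.

\medskip\noindent
\underline{\textit{Character expansions.}} The irreducible characters $\chi_\lambda$ of $U(n)$ are indexed by integers $\lambda_1\ge\dots\ge\lambda_n$. They satisfy $\Delta\chi_\lambda=-\Cas(\lambda)\chi_\lambda$, where
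\[
\Cas(\lambda)=\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j).
\]
Call $\lambda$ \emph{low} if $\Cas(\lambda)\le n^{1+2\kappa}$. On the span of the other characters, $P_t$ has negligible norm in $L^2$. For partitions $\mu,\nu$, write $[\mu,\nu]=(\mu_1,\mu_2,\dots,0,\dots,-\nu_2,-\nu_1)$ and $d=|\mu|+|\nu|$. Then $\Cas([\mu,\nu])=nd+O(d^2)$. If $-k$ is an integer median of the $\lambda_i$, then $\sum_{i<j}(\lambda_i-\lambda_j)\ge\frac n2\sum_i|\lambda_i+k|$. Hence every low $\lambda$ has the form
\begin{equation}\label{low}
\lambda=[\mu,\nu]-(k,\dots,k),\qquad d\le2n^{2\kappa},\quad|k|\le2n^\kappa .
\end{equation}

Let $\hat g(\lambda)=\E[g\bar\chi_\lambda]$. The coefficients of $f_{a,b}$ are known exactly \cite[Section 7]{Olshanski}:
\[
\hat f_{a,b}(\lambda)=(-1)^{\sum_i\lambda_i}\dim\lambda\,\prod_{i=1}^n\frac{\Gamma(i)\,\Gamma(a+b+i)}{\Gamma(a+i-\lambda_i)\,\Gamma(b+n+1-i+\lambda_i)} .
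\]
In particular,
\[
\hat f_{a,b}([\mu,\nu])=Z_n(a,b)\dim[\mu,\nu]\prod_{\square\in\mu}\frac{c(\square)-a}{n+b+c(\square)}\prod_{\square\in\nu}\frac{c(\square)-b}{n+a+c(\square)} .
\]
By Weyl's formula, $\dim[\mu,\nu]$ equals $n^d(1+O(d^2/n))$ divided by the product of the hook lengths of $\mu$ and $\nu$. So for $d\le2n^{2\kappa}$ and $|a|,|b|\lesssim n^\kappa$,
\begin{equation}\label{coef}
\hat f_{a,b}([\mu,\nu])=Z_n(a,b)\,s_\mu[-a]\,s_\nu[-b]\,\big(1+O(n^{-1+4\kappa})\big).
\end{equation}

For bounded $a,b$ and $d\le 2n^{2\kappa}$, we also have
\begin{equation}\label{coefg}
\hat g_{a,b,t}([\mu,\nu])=r^d\,s_\mu[-a]\,s_\nu[-b]+O(e^{-\sqrt n}).
\end{equation}
This is a quantitative case of the limit theorem for Toeplitz minors \cite{BD}. To prove it, truncate the power series of $f^{(z)}_{a,b}$ at degree $n$. By \eqref{moments} on the circle $|z|=\sqrt r$, the error at $z=r$ is $O(r^{n/2}t^{-C})$ in $L^2$. Expand the remaining terms by \eqref{schur}. When $|\alpha|+|\alpha'|\le n$, the multiplicity of $\chi_{[\mu,\nu]}$ in $s_\alpha\bar s_{\alpha'}$ is $\sum_\zeta c^\alpha_{\zeta\mu}c^{\alpha'}_{\zeta\nu}$, in terms of Littlewood--Richardson coefficients \cite{Koike}. The coefficient of the truncated series is therefore
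\[
r^ds_\mu[-a]s_\nu[-b]\sum_{2|\zeta|\le n-d}r^{2|\zeta|}s_\zeta[-a]s_\zeta[-b],
\]
and \eqref{coefg} follows from \eqref{schur}. Truncating instead at degree $n^{2\kappa}/2$ shows that the part of $g_{a,b,t}$ outside the span of the low $\chi_{[\mu,\nu]}$ is negligible in $L^2$.

\medskip\noindent
\underline{\textit{Proof of \eqref{modes}.}} Since $(1-z)/(1-\bar z)=-z$ on the unit circle,
\[
f_{a,b}=\det(-W)^{-k}f_{a+k,b-k}\qquad(k\in\Z).
\]
Let $\Pi_k$ multiply the component of charge $l$ by $\vartheta(l/\sqrt n)e^{2tkl/n}$. It is an average over rotations $W\to e^{\ii\theta}W$ against a kernel with bounded $L^1$ norm, so it is bounded on every $L^q$, uniformly in $n$. Define
\[
F_k=\Pi_kP_tf_{a+k,b-k}.
\]
We have $\Cas(\lambda-(k,\dots,k))=\Cas(\lambda)-2k\sum_i\lambda_i+nk^2$. Hence the low part of the difference in \eqref{modes} consists exactly of the terms \eqref{low} of $P_tf_{a,b}$ with $|k|>k_0$.

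For $k$ larger than a constant and $k\le2n^\kappa$, the passage from $Z_n(a+k,b-k)$ to $Z_n(a+k+1,b-k-1)$ is multiplication by
\[
\frac{\Gamma(n+b-k)\,\Gamma(a+k+1)}{\Gamma(b-k)\,\Gamma(n+a+k+1)} .
\]
This has modulus at most $n^C(Ck/n)^{2k}\le n^{-k}$. Negative $k$ are symmetric, so $|Z_n(a+k,b-k)|\lesssim n^{C-k^2/3}$. Moreover \eqref{schur} gives $\sum_{|\mu|\le d}|s_\mu[x]|^2=\prod_{l\le d}(1+|x|^2/l)\le(ed)^{|x|^2}$. By \eqref{coef}, the terms with a given $k$ have $L^2$ norm $\lesssim n^{C-k^2/3+C\kappa k^2}$.

For small $\kappa$, the difference in \eqref{modes} thus has $L^2$ norm $\lesssim n^{C-k_0^2/4}$. Its $L^{2q}$ norm is $\lesssim n^C$. Neither exponent $C$ depends on $k_0$, because $|f_{a+k,b-k}|=|f_{a,b}|$. So \eqref{interp} proves \eqref{modes}.

The coefficient of $\chi_\lambda$ in $\det\varphi(W)$ is $\det(\hat\varphi_{\lambda_i-i+j})$. For low $\lambda$ all these indices are smaller than $1/\eta_0$ in modulus. Hence $f_{\eta_0}$ and $f_{a,b}$ have the same low coefficients. Then $P_t(f_{\eta_0}-f_{a,b})$ is negligible in $L^2$, and by \eqref{interp} in $L^q$.

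\medskip\noindent
\underline{\textit{Proof of \eqref{mode}.}} Rename $(a+k,b-k)$ as $(a,b)$, and write $f=f_{a,b}$ and $Z_n=Z_n(a,b)$. On a low character $\chi_{[\mu,\nu]}$, both $P_t$ and $\Pi_kP_t$ have eigenvalue $r^d(1+O(n^{-1+4\kappa}))$. The operator $\Pi_k$ annihilates all other low characters. Comparing \eqref{coef} with \eqref{coefg}, and summing the squares by \eqref{schur}, we obtain
\begin{equation}\label{L2}
\|F_k-Z_ng_{a,b,t}\|_2\lesssim n^{\Re(ab)-1+C\kappa}.
\end{equation}
By \eqref{interp} and \eqref{moments}, it remains to prove that
\begin{equation}\label{apriori}
\|F_k\|_{2q}\lesssim n^{\Re(ab)+C\kappa}.
\end{equation}

Consider the M\"obius map $T_r(V)=(V+r)(1+rV)^{-1}$. It preserves $U(n)$, and under the Cayley transform it is a dilation of Hermitian matrices. With $V$ Haar distributed, define
\[
A_tg(W)=(1-r^2)^{ab}\,\E\big[g(WT_r(V))\det(1+rV)^a\det(1+rV^*)^b\big].
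\]
This is convolution with a conjugation invariant complex measure. By \eqref{moments}, its norm on every $L^q$ is $\lesssim n^{C\kappa}$. We have the identity
\[
\big(1-WT_r(V)\big)(1+rV)=(1-rW)\big(1-T_{-r}(W)V\big).
\]
It holds also for the logarithms of the determinants, by continuation in $V$ from $0$ within the unit ball. The matrix $T_{-r}(W)V$ is Haar distributed. Hence we have the exact formula
\begin{equation}\label{exact}
A_tf=Z_n\,g_{a,b,t}.
\end{equation}

We claim that the eigenvalue of $A_t$ on a low $\chi_{[\mu,\nu]}$ is $r^d+O(n^{-1+4\kappa})$. Suppose first that $a$ and $b$ stay at a fixed distance from $\Z$. Then $Z_n\ne0$ and $|s_\mu[-a]s_\nu[-b]|\ge\exp(-O(n^{2\kappa}\ln n))$, so the claim follows from \eqref{coef}, \eqref{coefg} and \eqref{exact}. In general, the eigenvalue is an entire function of $(a,b)$. Choose a circle $|s|=s_0\le1$ on which $a+s$ and $b-s$ stay at a fixed distance from $\Z$, and apply the maximum principle in $s$.

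Fix an integer $h$. Put $P=P_{t/2h}$, $A=A_{t/2h}$ and $R=P(P-A)$. These operators commute, and
\[
P_t=P^{2h}=R^h+\Big(\sum_{l=0}^{h-1}P^{2l+1}R^{h-1-l}\Big)A .
\]
Apply this to $f$, and then apply $\Pi_k$. By \eqref{exact}, the second term has $L^{2q}$ norm $\lesssim n^{\Re(ab)+Ch\kappa}$. By the claim, $\|\Pi_kR^hf\|_2\lesssim n^{C-h(1-4\kappa)}$, while $\|\Pi_kR^hf\|_{4q}\lesssim n^{C+Ch\kappa}$. So \eqref{interp} bounds the $L^{2q}$ norm of the first term by $n^{C-h/(2q)+Ch\kappa}$. Choose $h$, independently of $\kappa$, so that $C-h/(2q)\le\Re(ab)$. This proves \eqref{apriori}, and completes the proof of Proposition \ref{prop:one}. \qed

\section{Asymptotic analysis of the smoothed average}\label{sec:asym}

The last ingredient is the average of a product of smooth factors. It is a quantitative form of the Gaussian limit in \cite{MSS}.

\begin{lemma}\label{lem:gauss}
For bounded exponents, $0<t\le1$ and arbitrary unitaries $D_j$,
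\[
\E\prod_jg_{a_j,b_j,t}(W_j)=\prod_{i\ne j}(1-r^2\rho_{ij})^{-a_ib_j}+O(t^{-C}/n).
\]
\end{lemma}

\begin{proof}
The trace of a word containing $l$ letters $U^{\pm1}$, and any deterministic unitaries, is $l\sqrt n$-Lipschitz in $U$. By concentration of measure on $U(n)$ \cite{Meckes}, it differs from its mean by $O(l)$ in every $L^q$. Its mean vanishes unless the word has charge zero. We shall use the identity $\sum_\alpha\E\,\partial_{Y_\alpha}\tr[Y_\alpha\Phi(U)]=0$, valid for smooth matrix-valued $\Phi$, together with \eqref{swap}.

Let $D=D_j^*D_i$. Then $\tr(W_i^{l+1}W_j^{-l-1})=\tr(W_i^lW_j^{-l}D)$. Taking $\Phi=W_i^lW_j^{-l}D$ gives
\[
\E\sum_{u=0}^{l-1}\tr W_i^u\,\tr(W_i^{l-u}W_j^{-l}D)=\E\sum_{u=1}^l\tr(W_i^lW_j^{-u})\,\tr(W_j^{u-l}D).
\]
Apart from $u=0$ on the left and $u=l$ on the right, each term is a product of two centred traces. So $\tau_l=n^{-1}\E\tr(W_i^lW_j^{-l})$ satisfies $\tau_1=\rho_{ij}$ and $\tau_{l+1}=\rho_{ij}\tau_l+O(l^3/n^2)$. Consequently, for $l\ge1$ and $u\in\Z$,
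\begin{equation}\label{free}
\big\|n^{-1}\tr(W_i^lW_j^u)-\mathbf 1_{u=-l}\,\rho_{ij}^l\big\|_2\lesssim(l+|u|)^4/n .
\end{equation}

Now let
\[
S=-\sum_j\sum_{l\ge1}\frac{r^l}l\big(a_j\tr W_j^l+b_j\tr W_j^{-l}\big),\qquad y(s)=\E e^{sS}\quad(0\le s\le1).
\]
By \eqref{moments}, $\|e^{sS}\|_2\lesssim t^{-C}$. Taking $\Phi=W_i^le^{sS}$ gives
\[
\E\Big[\Big(n\tr W_i^l+\sum_{u=1}^{l-1}\tr W_i^u\tr W_i^{l-u}-s\sum_j\sum_{u\ge1}r^u\tr\big[W_i^l(a_jW_j^u-b_jW_j^{-u})\big]\Big)e^{sS}\Big]=0 .
\]
With \eqref{free}, this yields
\[
\E[\tr W_i^l\,e^{sS}]=-s\,y(s)\sum_jb_jr^l\rho_{ij}^l+O(l^4t^{-C}/n).
\]
The same holds for $\tr W_i^{-l}$, with $a_j$ and $\rho_{ji}$ in place of $b_j$ and $\rho_{ij}$. Summing, we find
\[
y'(s)=2s\Sigma\,y(s)+O(t^{-C}/n),\qquad\Sigma=-\sum_{i,j}a_ib_j\ln(1-r^2\rho_{ij}).
\]
Since $e^{|\Sigma|}\lesssim t^{-C}$, it follows that $y(1)=e^\Sigma+O(t^{-C}/n)$. The terms $i=j$ cancel against the normalization of $g_{a,b,t}$.
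\end{proof}

\noindent
\underline{\textit{Proof of Theorem \ref{thm:FH}.}} We choose the parameters in the following order: $M$ and $k_0$ large, then $\kappa$ small, then $\delta$ small, then $m$ large. We take $k_0$ so large that $|k_j|\le k_0$ for every representation in \eqref{FH}.

Let $t$ be a fixed positive multiple of $n^{-\kappa}$. Insert \eqref{modes}, with $q=p$, into each factor of $\Psi(t)$. By H\"older's inequality,
\[
\Psi(t)=\sum_{|k_1|,\dots,|k_p|\le k_0}\E\prod_je^{-tk_j^2}\det(-UD_j)^{-k_j}F_{j,k_j}(UD_j)+O(n^{\Omega-1}).
\]
The determinants have total charge $-n\sum_jk_j$ in $U$, and the other factors have total charge at most $2p\sqrt n$ in modulus. So the terms with $\sum_jk_j\ne0$ vanish exactly. In the other terms, the determinants reduce to $\prod_j(\det D_j)^{-k_j}$. By \eqref{mode}, H\"older's inequality and Lemma \ref{lem:gauss}, the term of the representation $k$ is
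\[
\prod_je^{-tk_j^2}(\det D_j)^{-k_j}Z_n(a_j',b_j')\prod_{i\ne j}(1-r^2\rho_{ij})^{-a_i'b_j'}+O\big(n^{\Omega(k)-1/p+C\kappa}\big).
\]
We have $1-r^2\rho_{ij}=(1-\rho_{ij})(1+O(n^{\delta-\kappa}))$, and the product over $i\ne j$ is $O(n^{C\delta})$. Let $\mathcal S_n$ denote the sum in \eqref{FH}. Using \eqref{morris}, we conclude that
\begin{equation}\label{psit}
\Psi(t)=\mathcal S_n+O\big(n^{\Omega-1/p+C\kappa}+n^{\Omega-\kappa+C\delta}\big).
\end{equation}Choose $\kappa$, and then $\delta<\kappa/16$, so small that this error is $O(n^{\Omega-\delta})$.

It remains to go back to $t=0$. The $m$-th finite difference of $\Psi$ with step $n^{-\kappa}$ is bounded by $n^{-\kappa m}\sup|\Psi^{(m)}|$. So Proposition \ref{prop:heat} gives
\[
\Psi(0)=\sum_{l=1}^m(-1)^{l-1}\binom ml\Psi(l\,n^{-\kappa})+O\big(n^{C-(\kappa-8\delta)m}\big).
\]
Fix $m$ so large that the last error is $O(n^{\Omega-1})$. The coefficients add up to $1$, so \eqref{psit} yields $\Psi(0)=\mathcal S_n+O(n^{\Omega-\delta})$. By Proposition \ref{prop:micro}, $\Psi(0)$ differs negligibly from the left side of \eqref{FH}. \qed

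\section{Conclusion}\label{sec:concl}

For $\beta=2$, the index of a Cauchy matrix is the value at one point of a random height function on the sphere. Up to an additive constant, this function converges to the Gaussian free field. Its exponential correlations at separated points are given by \eqref{genfun}, and the sign correlations of its level lines have the conformally covariant limits \eqref{signs}. The underlying result is Theorem \ref{thm:FH}. For separated singularities with $\Re(a_j+b_j)\ge0$, it shows that the Fisher--Hartwig formula does not require the positions $D_j$ to commute, and that it involves them only through $\tr(D_iD_j^*)$ and $\det D_j$.

Several questions remain open. We have not treated $\beta=1,4$, or singularities that merge on the microscopic scale $|1-\rho_{ij}|\sim1/n$. Nor have we proved that individual ovals converge. For a free field with covariance $-\pi^{-2}\ln|x-y|$, the natural height gap across a level line \cite{SS} equals $1$, which is exactly the jump of the index. We therefore conjecture that the ovals of the curve $\det H_x=0$ converge to the nested conformal loop ensemble $\mathrm{CLE}_4$ on the sphere.

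\appendix

\section{Derivatives of the smoothed determinant}\label{app}

We prove Lemma \ref{lem:der}. Let $\alpha=\Re(a+b)\ge0$.

\medskip\noindent
\underline{\textit{The symbol.}} The periodic function $\varphi$ satisfies $|\partial^j\varphi(\theta)|\lesssim|\theta|^{\alpha-j}$ for $0<|\theta|\le\pi$. Let $K$ be a Schwartz function on the line whose moments of all positive orders vanish, and put $K_\eta=\eta^{-1}K(\cdot/\eta)$. For all $j$ and $M$,
\begin{equation}\label{conv}
\begin{aligned}
\Big|\partial^j\Big(K_\eta*\varphi-\varphi\int K\Big)(\theta)\Big|&\lesssim|\theta|^{\alpha-j}(\eta/|\theta|)^M&&(\eta\le|\theta|\le\pi),\\
|\partial^j(K_\eta*\varphi)(\theta)|&\lesssim\eta^{\alpha-j}&&(|\theta|\le\eta).
\end{aligned}
\end{equation}
For the second bound, put the derivatives on $K_\eta$ and use $|\varphi(y)|\lesssim|y|^\alpha$. For the first, split $\varphi$ with a smooth cutoff of width $|\theta|/2$ centred at $\theta$. Use Taylor's formula for the piece near $\theta$, and the decay of $K$ for the other piece.

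Part (a) is \eqref{conv} for the kernel with Fourier transform $y\vartheta'(y)/(\ii y)^m$.

For (b), take the kernel with Fourier transform $\vartheta$. In this appendix put $r=1-\eta$, and let
\[
\xi(\theta)=\frac{\varphi_\eta(\theta)}{(1-re^{\ii\theta})^a(1-re^{-\ii\theta})^b},\qquad\text{so that}\qquad f_\eta=f^{(r)}_{a,b}\,\det\xi(W).
\]
The denominator has modulus comparable to $w^{-\alpha}$, and the $j$-th derivative of its logarithm is $O(w^j)$ for $j\ge1$. For $|\theta|\ge\eta$, the logarithm of its ratio to $\varphi$ has $j$-th derivative $O(\eta|\theta|^{-j-1})$ for $j\ge0$. So \eqref{conv} gives
\begin{equation}\label{xi}
|\partial^j(\xi-1)|\lesssim\eta\,w^{j+1}\qquad(j\ge0).
\end{equation}
Define $f^*=|f_{a,b}^{(r)}|\prod_u\max(1,|\xi(\theta_u)|)$. By Hadamard's inequality, the $l$-point correlation function of the eigenangles is at most $(n/2\pi)^l$. Hence $\E\prod_u(1+g(\theta_u))\le\exp(n\int g/2\pi)$ for $g\ge0$. As $n\eta\int w\lesssim1$ for $\eta\le\eta_0$, the product in $f^*$ has bounded moments. With \eqref{moments}, this gives $\|f^*\|_q\lesssim n^C$.

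\medskip\noindent
\underline{\textit{Divided differences.}} Regard $\xi$ as a function of $z=e^{\ii\theta}$. For points $z_0,\dots,z_j$ of the circle, with weights $w_0,\dots,w_j$, we claim that
\begin{equation}\label{dd}
\big|(\xi-1)[z_0,\dots,z_j]\big|\lesssim\eta\,w_0\cdots w_j .
\end{equation}
Let $w_*$ be the smallest weight. If the points lie in an arc of length $1/(10w_*)$, then $w$ is comparable to $w_*$ on this arc. The divided difference is bounded by the derivatives of order at most $j$ on the arc, and \eqref{dd} follows from \eqref{xi}. Otherwise two of the points are at distance $\gtrsim1/w_*$. Apply the recursion for divided differences to these two points, and use induction on $j$.

\medskip\noindent
\underline{\textit{The expansion.}} Call an expression of the form \eqref{der} \emph{admissible of size $B$} if its coefficients satisfy the bound there with $B$ in place of $f^*$. A product of admissible expressions in disjoint sets of $Y_l$ is admissible, and the sizes multiply. By the Leibniz rule, we can treat the two factors of $f_\eta$ separately.

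Let $R=(1-rW)^{-1}$. Then $\partial_Y\ln\det(1-rW)=-\ii\tr[Y(R-1)]$ and $\partial_YR=\ii RY(R-1)$. So each derivative of $\ln\det(1-rW)$ is a sum of traces in which the $Y_l$ alternate with factors $R$ or $R-1$. These factors have eigenvalues $O(w(\theta_u))$, so the derivative is admissible of size $1$. The same holds with $W^*$. Hence the derivatives of $f^{(r)}_{a,b}$ are admissible of size $|f_{a,b}^{(r)}|$.

Next consider $\langle v_{u_0},\partial_{Y_1}\cdots\partial_{Y_j}\xi(W)\,v_{u_j}\rangle$, with $j\ge1$. It is a sum, over orderings $Y_1',\dots,Y_j'$ of the $Y_l$ and over $u_1,\dots,u_{j-1}$, of the products $\prod_l\langle v_{u_{l-1}},Y_l'v_{u_l}\rangle$ with scalar coefficients. Each coefficient is a bounded linear combination of divided differences of $\xi$. Their nodes are $e^{\ii\theta_{u_0}}$, $e^{\ii\theta_{u_j}}$ and some of the intermediate eigenvalues. For Laurent polynomials, this follows from Cauchy's formula and
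\[
\partial_Y(\zeta-W)^{-1}=\ii(\zeta-W)^{-1}YW(\zeta-W)^{-1},
\]
and for smooth $\xi$ it follows by approximation. By \eqref{dd}, and since $\eta w\le1$ and $w\gtrsim1$, the coefficient is $O(w(\theta_{u_0})\cdots w(\theta_{u_{j-1}}))$. Thus there is one weight for the row index of each $Y_l$.

Finally, the derivative of the determinant at the diagonal matrix $\xi(W)$, in directions $B_1,\dots,B_s$, is
\[
\sum_{u_1,\dots,u_s\ \mathrm{distinct}}\ \prod_{u\notin\{u_1,\dots,u_s\}}\xi(\theta_u)\ \sum_{\pi\in S_s}\operatorname{sgn}(\pi)\prod_{l=1}^s\langle v_{u_l},B_lv_{u_{\pi(l)}}\rangle .
\]
In the chain rule, the $B_l$ are the derivatives of $\xi(W)$ just described, and their chains of indices join into cycles. So the derivatives of $\det\xi(W)$ are admissible of size $\prod_u\max(1,|\xi(\theta_u)|)$. This proves (b). \qed

\begin{thebibliography}{99}\small
\bibitem{CGG} A. Cavagna, J. P. Garrahan and I. Giardina, Index distribution of random matrices with an application to disordered systems, \emph{Phys. Rev. B} \textbf{61} (2000) 3960.
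\bibitem{MNSV} S. N. Majumdar, C. Nadal, A. Scardicchio and P. Vivo, Index distribution of Gaussian random matrices, \emph{Phys. Rev. Lett.} \textbf{103} (2009) 220603.
\bibitem{MMSV} R. Marino, S. N. Majumdar, G. Schehr and P. Vivo, Index distribution of Cauchy random matrices, \emph{J. Phys. A} \textbf{47} (2014) 055001; arXiv:1312.2211.
\bibitem{LL} A. Lerario and E. Lundberg, Gap probabilities and Betti numbers of a random intersection of quadrics, \emph{Discrete Comput. Geom.} \textbf{55} (2016) 462.
\bibitem{BS} E. Bogomolny and C. Schmit, Percolation model for nodal domains of chaotic wave functions, \emph{Phys. Rev. Lett.} \textbf{88} (2002) 114102.
\bibitem{BG} V. Beffara and D. Gayet, Percolation of random nodal lines, \emph{Publ. Math. IH\'ES} \textbf{126} (2017) 131.
\bibitem{Hua} L. K. Hua, \emph{Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains}, AMS, 1963.
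\bibitem{BO} A. Borodin and G. Olshanski, Infinite random matrices and ergodic measures, \emph{Commun. Math. Phys.} \textbf{223} (2001) 87.
\bibitem{JSW} J. Junnila, E. Saksman and C. Webb, Imaginary multiplicative chaos: moments, regularity and connections to the Ising model, \emph{Ann. Appl. Probab.} \textbf{30} (2020) 2099.
\bibitem{FH} M. E. Fisher and R. E. Hartwig, Toeplitz determinants: some applications, theorems, and conjectures, \emph{Adv. Chem. Phys.} \textbf{15} (1968) 333.
\bibitem{Widom} H. Widom, Toeplitz determinants with singular generating functions, \emph{Amer. J. Math.} \textbf{95} (1973) 333.
\bibitem{Ehrhardt} T. Ehrhardt, A status report on the asymptotic behavior of Toeplitz determinants with Fisher--Hartwig singularities, \emph{Oper. Theory Adv. Appl.} \textbf{124} (2001) 217.
\bibitem{BT} E. L. Basor and C. A. Tracy, The Fisher--Hartwig conjecture and generalizations, \emph{Physica A} \textbf{177} (1991) 167.
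\bibitem{DIK} P. Deift, A. Its and I. Krasovsky, Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel determinants with Fisher--Hartwig singularities, \emph{Ann. Math.} \textbf{174} (2011) 1243.
\bibitem{CMNN} R. Chhaibi, P.-L. M\'eliot, J. Najnudel and A. Nikeghbali, Fisher--Hartwig asymptotics and critical moments for the circular beta ensemble, arXiv:2611.02205.
\bibitem{BF} P. Bourgade and H. Falconet, Liouville quantum gravity from random matrix dynamics, arXiv:2206.03029.
\bibitem{Keles} A. Keles, Non-intersecting Brownian motions and Gaussian multiplicative chaos, preprint (2025).
\bibitem{Borodin} A. Borodin, CLT for spectra of submatrices of Wigner random matrices, \emph{Mosc. Math. J.} \textbf{14} (2014) 29.
\bibitem{MSS} J. A. Mingo, P. \'Sniady and R. Speicher, Second order freeness and fluctuations of random matrices II. Unitary random matrices, \emph{Adv. Math.} \textbf{209} (2007) 212.
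\bibitem{FK} Y. V. Fyodorov and B. A. Khoruzhenko, On absolute moments of characteristic polynomials of a certain class of complex random matrices, \emph{Commun. Math. Phys.} \textbf{273} (2007) 561.
\bibitem{CES} G. Cipolloni, L. Erd\H{o}s and D. Schr\"oder, Central limit theorem for linear eigenvalue statistics of non-Hermitian random matrices, \emph{Commun. Pure Appl. Math.} \textbf{76} (2023) 946.
\bibitem{EPRSY} L. Erd\H{o}s, S. P\'ech\'e, J. A. Ram\'irez, B. Schlein and H.-T. Yau, Bulk universality for Wigner matrices, \emph{Commun. Pure Appl. Math.} \textbf{63} (2010) 895.
\bibitem{Forrester} P. J. Forrester, \emph{Log-Gases and Random Matrices}, Princeton University Press, 2010.
\bibitem{Olshanski} G. Olshanski, The problem of harmonic analysis on the infinite-dimensional unitary group, \emph{J. Funct. Anal.} \textbf{205} (2003) 464.
\bibitem{BD} D. Bump and P. Diaconis, Toeplitz minors, \emph{J. Combin. Theory A} \textbf{97} (2002) 252.
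\bibitem{Koike} K. Koike, On the decomposition of tensor products of the representations of the classical groups: by means of the universal characters, \emph{Adv. Math.} \textbf{74} (1989) 57.
\bibitem{Meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.
\bibitem{SS} O. Schramm and S. Sheffield, Contour lines of the two-dimensional discrete Gaussian free field, \emph{Acta Math.} \textbf{202} (2009) 21.
\end{thebibliography}

\end{document}
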